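# The Slowdown of Real-Time Iterations near Optimal Periodic Orbits, and a Scheme That Avoids It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real-time iteration scheme performs one Newton step per sample and is meant to reproduce exact optimal feedback control when sampling is fast. It is shown that on moving horizons it generically fails to do so if the optimal operation of the process is periodic. The setting is an autonomous control affine system without disturbances or inequality constraints. Its cost is quadratic in the control and strictly dissipative with respect to a periodic orbit with controllable linearization. The terminal cost is generic, the horizon $T$ is long, and the sampling time satisfies $h\le cT^{-4}$. Started near the orbit at the global solution, the scheme tracks strict local minimizers accurately. Yet the period of the closed loop grows like $e^{t/T}$, up to a time proportional to $T$, regardless of the system and of the number of Newton steps per sample. The loss of optimality is then proportional to $T$, while that of global optimization is still bounded. In the long run, the scheme must either lose a fixed amount per unit time or give up turnpike predictions on a fixed fraction of the samples. A modified transition between the problems reduces the average loss to $O(e^{-aT}+T^4h^2)$ with one Newton step per sample. In a scalar example the standard scheme brings the process to a permanent halt.

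**Key words.** real-time iteration, economic model predictive control, periodic optimal control, turnpike property, direct multiple shooting

**AMS subject classifications.** 34H05, 49M15, 49N20, 49N35, 90C31, 93B45

## 1. Introduction

Nonlinear model predictive control obtains feedback from an optimal control problem that is solved anew at every sampling instant. Diehl, Bock, and Schlöder [2] analyzed the *real-time iteration* scheme, which replaces each solution by a single Newton-type step. For shrinking horizons they proved contractivity and bounded the loss relative to exact optimal feedback control. Their test problem was a kite that follows a prescribed periodic orbit.

The scheme has since been studied on moving horizons, with respect to tracking errors [12, 18] and to closed-loop stability [3, 9, 16]. These results show that the iterates follow a branch of *local* solutions. Most performance theorems of predictive control concern *global* solutions. Zanelli, Tran-Dinh, and Diehl [16, section 2.2] point out that agreement of the two has to be assumed, and describe this issue as unresolved. One would hope that it is harmless if the scheme starts at the global solution, samples fast, and looks far ahead.

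We examine this hope for a periodic process that is operated with an economic objective and without a reference trajectory. If the optimal operation is a steady state, global optimization on long horizons is nearly optimal even without terminal conditions (Grüne [5]). For periodic operation, Müller and Grüne [11] gave a finite state example in which it is not, because the predictions prefer to end in a particular phase. This is the closest precursor of our work. Known remedies are multistep feedback [11], linear discounting [14], terminal conditions built from the optimal orbit [10, 17], and periodic orbits that are optimized on-line [6, 8].

We find that in continuous time, under the assumptions below, global optimization needs no remedy, while warm started Newton iterations do. For a horizon $T$, a sampling time $h$, and a start near the orbit, the accumulated loss $R(t)$ behaves as follows.

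| Controller | Loss |
|---|---|
| Global solution at every sample | $R(t)\le C(1+t/T^2)$ for all $t$ |
| Real-time iterations, started at the global solution | $R(t)\ge ct^3/T^2-C$ for $t\le s_0T$ |
| Spliced real-time iterations (section 6) | $\limsup_{t\to\infty}R(t)/t\le C(e^{-aT}+T^4h^2)$ |

None of the constants depends on $T$ or $h$. The average loss of the standard scheme on $[0,s_0T]$ therefore cannot be removed by longer horizons, faster sampling, or more iterations.

The mechanism is simple. The end of the prediction settles at a favorable phase, and Newton's method keeps it there. Each loop that the process completes is thus removed from the prediction and never replaced. The remaining $\nu$ loops must fill the horizon, so each takes the time $T/\nu$. This suggests $\dot\nu=-\nu/T$, and hence a period that grows like $e^{t/T}$. We prove this law in any dimension.

The proofs use the Hamiltonian view of turnpikes [15] and boundary value problems of Shilnikov type [7]. The additional difficulty is the neutral phase direction, along which the influence of the terminal cost does not decay.

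### 1.1. Optimal feedback control on moving horizons

For the system $\dot x=f(x,u)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, let $P_T(x_0)$ be the problem

$$\min\ \int_0^TL(x,u)\,dt+E(x(T))\quad\text{subject to}\quad \dot x=f(x,u),\quad x(0)=x_0. \tag{1.1}$$

We make the following assumptions.

**(A1)** The functions $f,L,E$ are $C^\infty$. We have $f=f_0(x)+G(x)u$ with $|f_0(x)|+|G(x)|\le C(1+|x|)$, and $L$ is a quadratic polynomial in $u$ with positive definite $L_{uu}(x)$.

**(A2)** There is a $\tau^*$-periodic trajectory $\Gamma=\{(\gamma(t),\bar u(t))\}$, where $\gamma$ is a regular simple closed curve. There are a number $L^*$ and a $C^\infty$ function $S$ such that

$$\tilde L:=L-L^*+\nabla S^\top f\ \ge\ c\operatorname{dist}((x,u),\Gamma)^2,$$

$\tilde L$ vanishes on $\Gamma$, and $\tilde E:=E-S$ is bounded below.

**(A3)** The linearization of the system along $\Gamma$ is controllable.

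Assumption (A2) is strict dissipativity, and it makes $L^*$ the optimal average cost of bounded trajectories. We define the *loss* of a closed loop by

$$R(t):=\int_0^t\tilde L\,dt'=\int_0^t(L-L^*)\,dt'+S(x(t))-S(x(0)).$$

Replacing $(L,E)$ by $(\tilde L,\tilde E)$ changes the objective of (1.1) by a constant. Set $H(x,\lambda):=\min_u(\tilde L+\lambda^\top f)$. An *extremal* of $P_T(x_0)$ is a solution $p=(x,\lambda)$ of

$$\dot x=\nabla_\lambda H,\quad\dot\lambda=-\nabla_xH,\qquad x(0)=x_0,\quad\lambda(T)=\nabla\tilde E(x(T)). \tag{1.2}$$

Its control is the minimizing $u$. The value $\ell$ of $H$ is constant along $p$ and is called its *level*.

The curve $\gamma\times\{0\}$ is a periodic solution of the differential equations in (1.2). Its unstable manifold $W$ has dimension $n$, as we shall see in section 2. Our last assumption concerns the terminal cost.

**(A4)** Zero is a regular value of the map $W\ni(x,\lambda)\mapsto\lambda-\nabla\tilde E(x)$.

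*Remark.* Assumption (A4) is generic. Let $\chi(x)=(\arctan x_i)_i$, and apply Sard's theorem to $D\chi^{-\top}(\lambda-\nabla\tilde E)$ on $W$. It follows that $E+w^\top\chi$ satisfies (A4) for almost every $w\in\mathbb R^n$. Among the exceptions are terminal costs with $\nabla\tilde E=0$ on $\gamma$, whose design requires the optimal orbit and its multipliers.

Assumptions (A1)–(A4) hold throughout sections 2–6. The symbols $a,c,C$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$, they are independent of $T$, $h$, and $t$.

### 1.2. Overview

- Section 2 describes the extremals near $\Gamma$, uniformly in the horizon.
- Section 3 introduces the real-time iterations and shows that they follow these extremals.
- The slowdown law is proven in section 4.
- Section 5 contains the comparison with global optimization and the result for all times.
- Section 6 presents the spliced scheme.
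- Section 7 treats an example that can be solved by hand.

## 2. Extremals on long horizons

### 2.1. Phase coordinates

Near $\gamma$ we write $x=X(\theta,\xi)$, with $\xi\in\mathbb R^{n-1}$, where $X$ is 1-periodic in $\theta$ and $X(\theta,0)=\gamma(\tau^*\theta)$. We let $\theta$ range over $\mathbb R$, so that it counts loops, and set $v:=u-\bar u(\tau^*\theta)$. Taking $\theta$ as the independent variable, we obtain the linearized system

$$\xi'=A(\theta)\xi+B(\theta)v,\qquad \delta t'=a_1(\theta)^\top\xi+a_2(\theta)^\top v. \tag{2.1}$$

By (A3), it is controllable in the state $(\xi,\delta t)$. By (A2), the second order part $\frac12Q(\theta)[\xi,v]$ of $\tilde L\,dt/d\theta$ is positive definite. The periodic Riccati equation for $(A,B,Q)$ therefore has a stabilizing periodic solution $P$ [1]. Let $K$ be its gain, so that $A_c:=A+BK$ is exponentially stable.

Let $\eta$ be the momentum conjugate to $\xi$, and put $\zeta:=\eta-P\xi$ and $z:=(\xi,\zeta)$. The derivative of $H$ with respect to the momentum of $\theta$ is $\dot\theta>0$. Hence $(\theta,z,\ell)$ are coordinates near $\gamma\times\{0\}$, and the differential equations in (1.2) become

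$$z'=F(\theta,z,\ell),\qquad t'=g(\theta,z,\ell)>0,\qquad\ell'=0, \tag{2.2}$$

with $F(\theta,0,0)=0$. For fixed $\ell$, these are the extremal equations of the cost $\int(\tilde L-\ell)\,dt$ with $\theta$ as the independent variable. Their linearization at $z=0$, $\ell=0$ has the form

$$\xi'=A_c\xi+D(\theta)\zeta,\qquad\zeta'=-A_c^\top\zeta. \tag{2.3}$$

**LEMMA 2.1.** *Let $\mathcal A(\theta)$ differ from the matrix of (2.3) by $O(r)$, with $r$ sufficiently small. On any interval $[\theta_0,\theta_1]$, of length $\nu$, the equation $w'=\mathcal Aw+\rho$ has exactly one solution with prescribed $w_\xi(\theta_0)$ and $w_\zeta(\theta_1)$. It satisfies*

$$|w(\theta)|\le C\Big(e^{-a(\theta-\theta_0)}|w_\xi(\theta_0)|+e^{-a(\theta_1-\theta)}|w_\zeta(\theta_1)|+\int_{\theta_0}^{\theta_1}e^{-a|\theta-\sigma|}|\rho(\sigma)|\,d\sigma\Big). \tag{2.4}$$

*If $\rho=0$, then also $|w_\zeta(\theta_0)|\le C\big(r|w_\xi(\theta_0)|+e^{-a\nu}|w_\zeta(\theta_1)|\big)$.*

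*Proof.* For the unperturbed matrix, integrate the second equation backward and then the first one forward. This gives (2.4) with some rate $2a$. Now treat the perturbation as a forcing term. The convolution of $e^{-2a|\cdot|}$ with $e^{-a|\cdot|}$ is at most $Ce^{-a|\cdot|}$, so the Neumann series converges for small $r$ and yields (2.4). Inserting (2.4) into the backward integral for $w_\zeta(\theta_0)$ gives the last estimate. ∎

The constants in terms $O(r)$ do not depend on $r$, and we fix $r$ so small that these terms can be absorbed wherever this is done below.

By the lemma and the contraction principle, there is an $r_1\in(0,r)$ with the following property. For $|\xi_0|,|\zeta_1|,|\ell|\le r_1$, equation (2.2) has exactly one solution with $|z|\le r$, $\xi(\theta_0)=\xi_0$, and $\zeta(\theta_1)=\zeta_1$, and this solution depends smoothly on the data. Infinite intervals are allowed if the condition at an infinite end is omitted. The solutions on $(-\infty,\theta_1]$ with $\ell=0$ generate $W$. We call $\{|z|\le r,\ |\ell|\le r_1\}$ the *tube*.

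### 2.2. Periodic extremals

The solution $z_\ell=O(\ell)$ on the whole line is 1-periodic, by uniqueness. Let $v_\ell$ be its control, $\tau(\ell)$ its period in time, and $\beta(\ell)$ its mean value of $\tilde L$.

**LEMMA 2.2.** *We have $\tau'(0)>0$, and $c\ell^2\le\beta(\ell)\le C\ell^2$ for small $\ell$. The function $k(\theta):=\partial_\ell(v_\ell-K\xi_\ell)|_{\ell=0}$ is not identically zero.*

*Proof.* Differentiate the extremal equations at $\ell=0$. This shows that $(\hat\xi,\hat v):=\partial_\ell(\xi_\ell,v_\ell)|_{\ell=0}$ minimizes

$$\int_0^1\Big(\tfrac12Q[\xi,v]-a_1^\top\xi-a_2^\top v\Big)d\theta$$

among the 1-periodic solutions of $\xi'=A\xi+Bv$.

The linear term does not vanish on all of these solutions. Indeed, over sufficiently many periods, (2.1) can be steered from $(0,0)$ to $(0,1)$. Cutting this trajectory into periods and adding the pieces gives a periodic solution with $\int_0^1(a_1^\top\xi+a_2^\top v)\,d\theta=1$. Hence $(\hat\xi,\hat v)\ne0$, and

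$$\tau'(0)=\int_0^1(a_1^\top\hat\xi+a_2^\top\hat v)\,d\theta=\int_0^1Q[\hat\xi,\hat v]\,d\theta>0.$$

The bounds on $\beta$ follow from (A2). If $k\equiv0$, then $\hat\xi$ is a periodic solution of $\xi'=A_c\xi$, which forces $(\hat\xi,\hat v)=0$. ∎

We may thus define $b(\tau(\ell)):=\beta(\ell)$. This is the excess cost per unit time of operating with period $\tau$, and $b(\tau)\ge c(\tau-\tau^*)^2$.

Consider any solution that stays in the tube on $[\theta_0,\theta_1]$. Lemma 2.1, applied to $z-z_\ell$, gives

$$|z(\theta)-z_\ell(\theta)|\le C\big(e^{-a(\theta-\theta_0)}+e^{-a(\theta_1-\theta)}\big). \tag{2.5}$$

At the initial point, with $d:=\xi-\xi_\ell$, its last estimate gives

$$\xi'-\xi_\ell'=A_cd+O(r|d|+e^{-a\nu}),\qquad v-v_\ell=Kd+O(r|d|+e^{-a\nu}). \tag{2.6}$$

This has a consequence for closed loops. Suppose that the applied control is always within a small $\varepsilon$ of the initial control of such a solution, which starts at the current state and has $|\ell|\le\varepsilon$ and $\nu\ge cT$. Then $\xi'=A_c\xi+O(r|\xi|+\varepsilon+e^{-aT})$, and so

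$$\operatorname{dist}((x(t),u(t)),\Gamma)\le C\big(e^{-at}|\xi(0)|+\varepsilon+e^{-aT}\big). \tag{2.7}$$

We fix $r_2<r_1/2$ so small that, for large $T$, (2.7) keeps $|\xi|<r_1/2$ whenever $|\xi(0)|,\varepsilon\le r_2$.

### 2.3. Branches with a pinned end

Fix a number $M$, which may be arbitrarily large and on which the constants may depend from now on. An extremal of $P_T$ is a *turnpike extremal* if $|z|,|\ell|\le r_2$ on $[0,T-M]$ and $|p|\le M$ on $[T-M,T]$.

**PROPOSITION 2.3.** *There are numbers $0<2\ell_2\le\ell_1\le r_2$ and $\nu_1$, and finitely many smooth families of extremals, called branches, with parameters $\theta_0=-\nu<-\nu_1$, $|\xi_0|<r_1$, and $|\ell|<\ell_1$. They have the following properties.*

(a) *A member starts at $X(\theta_0,\xi_0)$, has level $\ell$, and stays in the tube until $\theta=0$. It ends a bounded time later, without leaving a fixed compact set. A tail of a member is again a member if its parameters are admissible.*

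(b) *The duration $\mathcal T(\theta_0,\xi_0,\ell)$ of a member satisfies*

$$\mathcal T=\nu\tau(\ell)+O(1),\qquad c\nu\le\partial_\ell\mathcal T\le C\nu,\qquad\partial_{(\theta_0,\xi_0)}\mathcal T=O(1), \tag{2.8}$$

$$\partial_{\theta_0}\mathcal T+\partial_{\xi_0}\mathcal T\,F_\xi=-g, \tag{2.9}$$

*where $g$ and the $\xi$-component $F_\xi$ of $F$ are evaluated at the initial point.*

(c) *The linearization of (1.2) along a member, with forcing $\rho$ and boundary data $\omega$, is uniquely solvable, and*

$$\|\delta p\|_\infty\le C\big(|\omega|+\nu^2\|\rho\|_\infty\big). \tag{2.10}$$

(d) *For large $T$, every turnpike extremal with $|\ell|\le\ell_2$ is a member of a branch.*

*Proof.* We first construct the branches, and then prove (b) and (c).

*Construction.* Call a solution on $(-\infty,0]$ a *leaving arc* if it has level zero, satisfies the terminal condition at $t=0$, has $|z|\le r_2$ for $t\le-M$, and has $|p|\le M$ afterwards. By (2.5) it lies in $W$. The set of leaving arcs is compact. By (A4) it is also discrete, and hence finite.

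On each leaving arc choose a point of integer phase at a time before $-M$, and label its phase $\theta=0$. For $(z,\ell)$ near this point, follow the solution from $(0,z,\ell)$ for a time $t_e$, and let $\Psi(z,\ell,t_e)$ be the final value of $\lambda-\nabla\tilde E(x)$.

Let $z$ be the tube solution on $[\theta_0,0]$ with data $(\xi_0,\zeta_1,\ell)$, and let $z^u$ be the one on $(-\infty,0]$ with data $(\zeta_1,\ell)$. We apply (2.4) to $z-z^u$, and then to its first derivatives with respect to the data. At $\theta=0$ all of these are $O(e^{-a\nu})$.

For $\ell=0$, the variables $(\zeta_1,t_e)$ form a chart of $W$. By (A4), the leaving arc is a nondegenerate zero of $(\zeta_1,t_e)\mapsto\Psi(z^u(0),0,t_e)$. For small $\ell$ and large $\nu$, the equation

$$\Psi(z(0),\ell,t_e)=0 \tag{2.11}$$

therefore has exactly one solution $(\zeta_1,t_e)$ in a fixed neighborhood. This solution has bounded first derivatives and differs from the one for $\nu=\infty$ by $O(e^{-a\nu})$. It defines the branch. Uniqueness gives the statement on tails, and with it the smoothness in $\theta_0$.

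Now take turnpike extremals with $T\to\infty$ and $\ell\to0$. Viewed backward from their end points, they converge along a subsequence to a leaving arc. By uniqueness they eventually belong to its branch. This proves (d).

*Duration.* We have $\mathcal T=\int_{\theta_0}^0g\,d\theta+t_e$, so (2.5) gives the first part of (2.8). By (2.4), $\partial_{\xi_0}z$ has a bounded integral, whence $\partial_{\xi_0}\mathcal T=O(1)$. Identity (2.9) expresses that tails are members, and it bounds $\partial_{\theta_0}\mathcal T$.

The difference between $\partial_\ell z$ and $\partial_\ell z_\ell|_{\ell=0}$ solves an equation as in Lemma 2.1, with forcing $O(r)$ and bounded boundary data. Consequently

$$\partial_\ell\mathcal T=\nu\big(\tau'(0)+O(r)\big)+O(1),$$

and Lemma 2.2 completes (2.8).

*Linearized problem.* In the tube, express $\delta p$ through the variations $(\delta z,\delta t,\delta\ell)$ at fixed $\theta$. This transformation and its inverse are bounded. Up to terms $O(\|\rho\|)$,

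$$\delta z'=\partial_zF\,\delta z+\partial_\ell F\,\delta\ell,\qquad\delta t'=\partial_zg\,\delta z+\partial_\ell g\,\delta\ell,\qquad\delta\ell'=0.$$

At the left end, $\delta\xi$ and $\delta t$ are $O(|\omega|)$. At $\theta=0$, the linearization of (2.11) holds with $\delta t_e=-\delta t(0)$, up to $O(|\omega|+\|\rho\|)$.

The third equation gives $\delta\ell=\mu+O(\nu\|\rho\|)$ with a constant $\mu$. By (2.4) and the nondegeneracy of (2.11),

$$\delta z=\mu\,\partial_\ell z+O(\nu\|\rho\|)+O(|\omega|)\big(e^{-a(\theta-\theta_0)}+e^{a\theta}\big),$$

and $\delta t_e=\mu\,\partial_\ell t_e+O(|\omega|+\nu\|\rho\|)$. Integration of the second equation now yields

$$\mu\,\partial_\ell\mathcal T=O(|\omega|+\nu^2\|\rho\|).$$

Thus $\mu=O(|\omega|/\nu+\nu\|\rho\|)$, and (2.10) follows on the part in the tube. It extends to the final arc, which has bounded duration. The estimate implies uniqueness, and hence solvability. ∎

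By (b), the level on a branch is locally a function of $(\theta_0,\xi_0)$ and the horizon $T$, with derivatives $O(1/T)$. By (c) with $\rho=0$, the extremal depends Lipschitz continuously on these data in the maximum norm, with a constant independent of $T$.

## 3. Real-time iterations on moving horizons

We discretize (1.1) by direct multiple shooting, as in [2], with $N=T/h$ intervals, node values $s_i$, and constant controls $q_i$. Only the original data $f,L,E$ are used.

Write the state transition over one interval as $s+h\varphi(s,q,h)$ and its cost as $h\psi(s,q,h)$. The functions $\varphi$ and $\psi$ are smooth and reduce to $f$ and $L$ at $h=0$. At the state $x_k=x(kh)$, the optimality conditions for the vector $y$ of all $\lambda_i,s_i,q_i$ are

$$\begin{aligned}
s_0&=x_k, & (s_{i+1}-s_i)/h&=\varphi(s_i,q_i,h),\\
\lambda_N&=\nabla E(s_N), & (\lambda_i-\lambda_{i+1})/h&=\nabla_s(\psi+\lambda_{i+1}^\top\varphi)(s_i,q_i,h),\\
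&&0&=\nabla_q(\psi+\lambda_{i+1}^\top\varphi)(s_i,q_i,h).
\end{aligned} \tag{3.1}$$

### 3.1. The algorithm

Given $y^0$, the following steps are repeated for $k=0,1,\dots$.

1. **Feedback.** Apply the control $q_0$ of $y^k$ for the time $h$.
2. **Transition.** Form a warm start from $y^k$, either by leaving it unchanged or by deleting the first node and repeating the last one.
3. **Iteration.** Obtain $y^{k+1}$ from the warm start by one or more full Newton steps for (3.1) at $x_{k+1}$.

A single step gives the real-time iteration scheme with exact Hessian. Our statements also cover iteration to convergence.

### 3.2. Local contraction

For an extremal $p$, let $[p]$ be the vector of the values of $\lambda+\nabla S(x)$, $x$, and $u$ on the grid. We use the maximum norm.

**LEMMA 3.1.** *Let $p$ be a member of a branch, with duration $Nh\in[T/2,2T]$. If $h$ and $\|y-[p]\|$ are at most $cT^{-2}$, then the Newton step from $y$ for the initial state of $p$ is well defined. Its result $y^+$ satisfies*

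$$\|y^+-[p]\|\le CT^2\big(\|y-[p]\|^2+h\big). \tag{3.2}$$

*Proof.* The residual of $[p]$ in (3.1) is $O(h)$. The terms containing $1/h$ are linear, so the Jacobian is Lipschitz continuous near $[p]$, uniformly in $h$ and $T$.

Let $\delta y$ solve the system linearized at $[p]$, with right-hand side $\rho$. Since $L_{uu}$ is positive definite, we can eliminate $\delta q$. The piecewise linear interpolant of $(\delta s,\delta\lambda)$ then solves the linearization of (1.2), written in the original multipliers, with forcing $O(\|\rho\|+h\|\delta y\|)$ and boundary data $O(\|\rho\|)$. By (2.10),

$$\|\delta y\|\le CT^2(\|\rho\|+h\|\delta y\|).$$

The inverse Jacobian is therefore $O(T^2)$ at $[p]$, and also within the distance $cT^{-2}$ of it. Taylor's formula gives (3.2). ∎

We choose a small $c_1>0$ and then a small $c_2>0$, and assume in sections 4–6 that

$$T\ \text{is sufficiently large},\qquad h\le c_2T^{-4},\qquad\varepsilon_T:=c_1T^{-2}. \tag{3.3}$$

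By (3.2), Newton steps then turn an error of at most $2\varepsilon_T$ into one of at most $\varepsilon_T$.

## 4. Slowdown of the real-time iterations

**THEOREM 4.1 (slowdown law).** *Assume (A1)–(A4) and (3.3). There is an $s_0>0$, independent of $T$ and $h$, with the following property. Let $\|y^0-[p_0]\|\le\varepsilon_T$, where $p_0$ is a turnpike extremal of $P_T(x(0))$ with level $|\ell_0|\le\ell_2$.*

*Then for $0\le t\le s_0T$ the iterates are well defined and stay within $\varepsilon_T$ of a continuous family of extremals $p_t$ of $P_T(x(t))$. The levels $\ell(t)$ of these extremals satisfy*

$$\tau(\ell(t))=\tau(\ell_0)\,e^{t/T}+O(1/T). \tag{4.1}$$

*The point $(x(t),u(t))$ is within $O(e^{-at}+1/T)$ of the periodic extremal with this period, and*

$$R(t)=T\int_0^{t/T}b\big(\tau(\ell_0)e^s\big)\,ds+O(1). \tag{4.2}$$

*If $p_0$ is a local minimizer, then every $p_t$ is a strict local minimizer.*

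*Proof.* We show in turn that the iterates stay on one branch, that the closed loop follows the periodic extremals, and that these obey (4.1).

*Tracking.* By Proposition 2.3(d), $p_0$ lies on a branch. Let $(\theta(t),\xi(t))$ be continuous coordinates of the closed-loop state that start at the parameters of $p_0$, and put $\nu(t):=-\theta(t)$. Define $\ell(t)$, and with it $p_t$, by

$$\mathcal T(\theta(t),\xi(t),\ell(t))=T. \tag{4.3}$$

We argue on the maximal subinterval of $[0,s_0T]$ on which $|\xi|<r_1$ and $|\ell|<\ell_1$. By (2.8), $\nu$ is of order $T$ there.

During one sample, $p_t$ changes by $O(h)$. Shifting $[p_t]$ by one node also changes it by $O(h)$. An iterate with error at most $\varepsilon_T$ thus gives a warm start with error at most $2\varepsilon_T$. By induction, $\|y^k-[p_{kh}]\|\le\varepsilon_T$ for all samples in the interval.

*Closed-loop dynamics.* The applied control differs from the initial control of $p_t$ by $O(T^{-2})$. With $z$ denoting the initial value of $p_t$, the closed loop therefore satisfies

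$$\xi'=F_\xi(\theta,z,\ell)+O(T^{-2}),\qquad t'=g(\theta,z,\ell)+O(T^{-2}).$$

Differentiating (4.3) and using (2.9), we obtain

$$\partial_\ell\mathcal T\cdot\ell'=g+O(T^{-2}). \tag{4.4}$$

The level is thus increasing, at a rate of order $1/T$. By (2.6), the deviation $d=\xi-\xi_\ell$ satisfies $d'=A_cd+O(r|d|+1/T)$. Together with the last estimate of Lemma 2.1, this gives

$$|z-z_\ell|+|v-v_\ell|\le C(e^{-at}+1/T). \tag{4.5}$$

*Period and loss.* The right-hand side of (4.5) has a bounded integral. Moreover, $\ell$ changes by $O(1/T)$ during each of the $O(T)$ loops. We may therefore average over each loop with a total error $O(1)$. Since $\tau(\ell)=T/\nu+O(1/T)$ by (2.8),

$$t=\int_{\theta(0)}^{\theta(t)}\tau(\ell)\,d\theta+O(1)=T\log\frac{\nu(0)}{\nu(t)}+O(1).$$

This proves (4.1). The same averaging gives $R(t)=\int_0^t\beta(\ell(t'))\,dt'+O(1)$, which is (4.2).

Choose $s_0$ such that $\tau(\ell_2)e^{s_0}<\tau(\ell_1)$. By (4.1) and (2.7), neither $|\ell|$ nor $|\xi|$ reaches its bound, so the maximal subinterval is all of $[0,s_0T]$.

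*Local minimality.* The second variation at $p_t$ is the sum of a coercive and a compact operator on $L^2(0,T)$. It depends continuously on $t$, and by Proposition 2.3(c) its kernel is trivial. If it is positive semidefinite at $t=0$, it is therefore coercive for all $t$. ∎

The usual convergence tests cannot detect this drift. The Newton steps remain $O(T^{-2})$, and the tracked extremals continue to satisfy the second order sufficient conditions.

## 5. Comparison with global optimization

By *exact optimal feedback control* we mean that at every sampling instant a global minimizer of $P_T(x_k)$ is chosen, and that its control is applied until the next instant.

**THEOREM 5.1 (global solutions).** *Assume (A1)–(A4), and let $M$ and then $T$ be sufficiently large. There is a neighborhood of $\gamma$, independent of $T$, such that for each $x_0$ in it:*

(a) *$P_T(x_0)$ has a global minimizer, and every global minimizer is a turnpike extremal of level $O(1/T)$;*

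(b) *exact optimal feedback control from $x_0$, with any $h\le1$, satisfies $R(t)\le C(1+t/T^2)$ for all $t\ge0$.*

*Proof.* We begin with two consequences of the assumptions. Let $t_c$ be a time in which the linearization is controllable from every phase.

*Steering.* By the implicit function theorem, points within a small distance $\delta$ of $\gamma(t)$ and $\gamma(t+t_c)$, respectively, can be joined in time $t_c$ with $\int\tilde L=O(\delta^2)$. Concatenate such maneuvers and spread the phase difference evenly over them. This joins any two points within $\delta$ of $\gamma$, in any large time $T'$, with $\int\tilde L=O(\delta^2+1/T')$.

*Intervals of small cost.* Suppose that $\int\tilde L\le\varepsilon^2$ on an interval of fixed length, with $\varepsilon$ small. At some time in it, $x$ is within $O(\varepsilon)$ of $\gamma$. Near $\gamma$, both $\dot\theta-1/\tau^*$ and $\dot\xi$ are $O(|\xi|+|v|)$, and $\tilde L\ge c(|\xi|^2+|v|^2)$. Hence, for some time shift of $(\gamma,\bar u)$,

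$$\|x-\gamma\|_\infty+\|u-\bar u\|_{L^2}=O(\varepsilon). \tag{5.1}$$

Let the trajectory be an extremal and the length be $t_c$. Then $\dot\lambda+f_x^\top\lambda=-\nabla_x\tilde L$ and $G^\top\lambda=-\nabla_u\tilde L$. The right-hand sides are $O(\varepsilon)$ in $L^1$, as are the deviations of the coefficients from those along $\Gamma$. Observability of the adjoint system gives $\|\lambda\|_\infty\le C\varepsilon(1+\|\lambda\|_\infty)$. Thus $|z|$ and $|\ell|$ are $O(\varepsilon)$.

*Turnpike property.* Let $\operatorname{dist}(x_0,\gamma)\le\delta$. By steering, the optimal value for $(\tilde L,\tilde E)$ is bounded uniformly in $T$. Nearly optimal trajectories therefore have $\int_0^T\tilde L\le C$. By (A1) and (A2), their states are uniformly bounded and their controls are bounded in $L^2$ on unit intervals. The direct method gives a minimizer, and every minimizer is an extremal because the end point is free.

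Let $t_1$ be the last time at which a given minimizer is within $\delta$ of $\gamma$. Then $T-t_1\le C/\delta^2$. Comparison with a steering trajectory shows that $\int_0^{t_1}\tilde L=O(\delta^2+1/T)$. For small $\delta$ and large $T$, the previous paragraph gives $|z|,|\ell|\le r_2$ on $[0,t_1]$. On $[t_1,T]$, Gronwall's inequality bounds $\lambda$. The minimizer is thus a turnpike extremal if $M$ is large enough.

Some interval of length $t_c$ has cost $O(1/T)$, so $\ell=O(T^{-1/2})$. In particular, the minimizer lies on a branch.

*Size of the level.* Let $V(\theta_0,\xi_0)$ be the cost, with respect to $(\tilde L,\tilde E)$, of the member of this branch with duration $T$. The first variation formula gives $dV=\lambda(0)^\top dx$.

Integrate this form from $(\theta_0,\xi_0)$ straight to $(\theta_0,\xi_\ell(\theta_0))$, then once along the periodic extremal, and then straight to $(\theta_0\pm1,\xi_0)$. On this path the level is $\ell+O(1/T)$. By (2.4), $\lambda(0)$ is within $O(1/T)$ of the initial multiplier of the tube solution on $[\theta,\infty)$ with level $\ell$. The latter is 1-periodic in $\theta$, so the straight parts cancel up to $O(1/T)$. Since $\lambda^\top\dot x=\ell-\tilde L$ on the periodic extremal,

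$$V(\theta_0\pm1,\xi_0)-V(\theta_0,\xi_0)=\pm\tau(\ell)\big(\ell-\beta(\ell)\big)+O(1/T).$$

All three extremals start at $x_0$, so both differences are nonnegative. As $\beta(\ell)=O(\ell^2)$, we conclude that $\ell=O(1/T)$. This proves (a).

*Closed loop.* Estimate (2.7) applies with $\varepsilon=O(1/T)$. If the initial distance from $\gamma$ is a sufficiently small fraction of $\delta$, the state stays within $\delta$ of $\gamma$, so that (a) remains applicable. Squaring and integrating (2.7) gives (b). ∎

From now on $M$ is as large as this theorem requires. Inserting $\ell_0=O(1/T)$ into Theorem 4.1 gives the comparison announced in the introduction.

**COROLLARY 5.2 (loss of optimality).** *Assume (A1)–(A4) and (3.3). Start the algorithm of section 3.1 near $\gamma$, within $\varepsilon_T$ of a global minimizer. Then for $0\le t\le s_0T$,*

$$\tau(\ell(t))=\tau^*e^{t/T}+O(1/T),\qquad R(t)\ge c\,\frac{t^3}{T^2}-C.$$

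*At $t=s_0T$, the loss is at least $cT$, whereas that of exact optimal feedback control is $O(1)$.*

At later times the branch may end, and the behavior then depends on the implementation. The next result allows for arbitrary rescue measures.

Fix $\varrho>0$. A *safeguarded scheme* follows section 3.1 whenever the first Newton step from the warm start is defined and has norm at most $\varrho$. Otherwise it may choose the next iterate in any way, for instance by global optimization. Call sample $k$ *typical* if $y^k$ is within $\varepsilon_T$ of a turnpike extremal of $P_T(x_k)$. Let $U(t)$ be the time in $[0,t]$ that is spent in samples that are not typical.

**THEOREM 5.3 (long-run alternative).** *Assume (A1)–(A4) and (3.3), with $T$ large depending on $\varrho$. Every safeguarded scheme, from any initial state and initial guess, satisfies*

$$R(t)+U(t)\ge ct-CT\qquad\text{for all }t\ge0.$$

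*Proof.* Go through the samples in order. Whenever a typical sample with an extremal of level $|\ell|\le\ell_2$ occurs, open a *window* of length $s_0T$, and resume after it.

Within a window, the induction in the proof of Theorem 4.1 shows that the Newton steps are at most $3\varepsilon_T\le\varrho$. The safeguard is inactive, and by (4.2) the window loses at least

$$cT\int_0^{s_0}\big(\tau(\ell)e^s-\tau^*\big)^2ds-C\ \ge\ c'T,$$

uniformly in $\ell$.

Outside the windows, all typical samples have $|\ell|>\ell_2$. By (2.6), the initial control of the associated extremal satisfies

$$v-K\xi=k(\theta)\ell+O\big(r(|\xi|+|\ell|)+e^{-aT}\big).$$

By Lemma 2.2, there is an interval $\Theta$ of phases on which $|k|$ is bounded away from zero. If $\theta\in\Theta$ modulo one, then $|\xi|+|v|\ge c\ell_2$, and so $\tilde L\ge c$ during the whole sample.

Divide the time between windows into blocks of length $2\tau^*$. Either a block loses a fixed positive amount, or (5.1) shows that its phase spends a fixed positive time in $\Theta$. In the second case, each sample during that time adds at least $ch$ to $R$ or to $U$. Every block therefore adds a fixed amount to $R+U$.

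There remain one incomplete block per gap and at most one incomplete window. They are absorbed by decreasing $c$ and by the term $CT$. ∎

By Theorem 5.1, global optimization started near $\gamma$ has an average loss $O(T^{-2})$ and always predicts a turnpike extremal. No safeguarded scheme achieves both. Theorem 5.3 does not bound $R$ alone, since it leaves open how a scheme performs while its predictions are far from turnpike extremals.

## 6. Spliced real-time iterations

Equation (4.4) traces the drift to the fixed length of the horizon. On a shrinking horizon the level does not change. We therefore let the horizon shrink, and restore its length from time to time by inserting a whole loop in the middle of the prediction, where it is almost exactly periodic.

Small variations of the shrinking rate then steer the level to zero. For this we use the classical condition for an optimal period, that the Hamiltonian equal the mean cost [4].

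### 6.1. The modified transition

The only additional datum is a rough estimate $\hat\tau$ of the period, with $|\hat\tau/\tau^*-1|\le1/4$. For the current iterate, with $N$ intervals, put $i:=\lfloor N/2\rfloor$. Let $j$ minimize $|s_j-s_i|$ subject to $\hat\tau/2\le(j-i)h\le3\hat\tau/2$, and compute

$$\Delta:=L(s_i,q_i)+\lambda_i^\top f(s_i,q_i)-\frac1{j-i}\sum_{l=i}^{j-1}L(s_l,q_l).$$

Step 2 of the algorithm is replaced by the following three steps.

- **Splice.** If $Nh<T$, insert a second copy of the nodes $i,\dots,j-1$ after node $j-1$.
- **Shrink.** Delete the first node.
- **Tune.** If $\Delta>0$, delete the last interval. Otherwise repeat it.

Step 3 consists of a single Newton step. Starting from $Nh=T$, the horizon stays in $[T-2h,\,T+2\hat\tau]$, and consecutive splices are at least $\hat\tau/5$ apart.

**THEOREM 6.1 (near optimality of the spliced scheme).** *Assume (A1)–(A4) and (3.3), and choose $y^0$ as in Theorem 4.1. Then the spliced iterations are well defined for all times, and*

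$$\limsup_{t\to\infty}\ \operatorname{dist}((x(t),u(t)),\Gamma)\le C(e^{-aT}+T^2h).$$

*Consequently, $\limsup_{t\to\infty}R(t)/t\le C(e^{-aT}+T^4h^2)$.*

*Proof.* We follow the branch of $p_0$, and decrease the phase label $\theta_0$ by one at each splice. Let $p_k$ be the member with the current state and horizon, and let $\ell_k$ be its level. Put

$$e_k:=\|y^k-[p_k]\|,\qquad\delta_k:=e_k+h+e^{-aT}.$$

We argue by induction, under the hypotheses $e_k\le\varepsilon_T$, $|\ell_k|<\ell_1$, and $|\xi|<r_1$.

*The middle loop.* By (2.5), the nodes near $i$ and $j$ are within $O(\delta_k)$ of the periodic extremal of level $\ell_k$. Its state traces a regular simple closed curve, and the search interval for $j$ contains exactly one multiple of its period. Hence

$$(j-i)h=\tau(\ell_k)+O(\delta_k),\qquad\Delta=\ell_k-\beta(\ell_k)+O(\delta_k). \tag{6.1}$$

*The splice.* Let $z$ and $\tilde z$ belong to the members with parameters $(\theta_0,\xi_0,\ell_k)$ and $(\theta_0-1,\xi_0,\ell_k)$. The functions $z(\theta)$ and $\tilde z(\theta-1)$ have the same value of $\xi$ at $\theta_0$. The end data $(\zeta_1,t_e)$ of the two members differ by $O(e^{-a\nu})$. Therefore (2.4) gives

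$$|\tilde z(\theta-1)-z(\theta)|\le Ce^{a\theta},\qquad|\tilde z(\theta)-z(\theta)|\le Ce^{-a(\theta-\theta_0)}$$

on $[\theta_0,0]$.

Use the first estimate up to the end of the middle loop, and the second one from its beginning. On these ranges, both errors and their integrals are $O(e^{-aT})$. Up to this error, including the time parametrization, the longer member is thus $p_k$ with its middle loop traversed twice.

By (6.1), the spliced vector is within $O(\delta_k)$ of the longer member, and the two horizons differ by $O(\delta_k)$. By Proposition 2.3, matching the horizons changes the member by $O(\delta_k)$ and its level by $O(\delta_k/T)$.

*Contraction.* Shrinking, tuning, and the motion of the state add $O(h)$ to the error. Lemma 3.1 now gives

$$e_{k+1}\le CT^2(\delta_k^2+h)\le\tfrac12e_k+C(e^{-aT}+T^2h),$$

provided that $c_1$ in (3.3) is small. For small $c_2$ and large $T$, it follows that $e_{k+1}\le\varepsilon_T$. The same recursion gives $\limsup\delta_k\le C(e^{-aT}+T^2h)$.

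*Control of the level.* The tail of a member after the time $h$ has the same level and is shorter by $h$. The true state differs from the initial state of this tail by $O(h\delta_k)$. Apart from the effect of a splice, (2.8) therefore yields

$$\ell_{k+1}-\ell_k=\frac{\mp h+O(h\delta_k)}{\partial_\ell\mathcal T},$$

with the upper sign if $\Delta>0$.

Since $\beta(\ell)=O(\ell^2)$, (6.1) shows that $\Delta$ has the sign of $\ell_k$ whenever $|\ell_k|>C\delta_k$. The level then moves toward zero at a speed of at least $c/T$. Splices displace it by only $O(\delta_k/T)$, at most once in any time $\hat\tau/5$. Hence

$$|\ell_k|\le|\ell_0|+O(T^{-2})<\ell_1,\qquad\limsup|\ell_k|\le C\limsup\delta_k.$$

Finally, (2.7) keeps $|\xi|<r_1/2$, which closes the induction. Applying (2.7) again from a late starting time proves the theorem. ∎

## 7. Example: A rotor that comes to a halt

Let the state $x$ be an angle, and consider

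$$\dot x=u,\qquad L=\tfrac12(u-1)^2,\qquad E=\alpha(1-\cos x),\qquad\alpha>1.$$

Optimal operation is rotation with unit speed, at zero cost. Up to a constant, the same optimal control problems arise from the running cost $L+\alpha u\sin x$ with no terminal cost. The following statement needs neither the previous sections nor the restriction (3.3).

**PROPOSITION 7.1.** *Let $T=Nh$ be arbitrary, and let $x(0)=-T$. Exact optimal feedback control satisfies $R(t)/t\le\pi^2/(2T^2)$. The algorithm of section 3.1, started at the global minimizer $u\equiv1$, satisfies $u(t)\to0$ and $R(t)/t\to1/2$.*

*Proof.* All extremals have constant controls. Ending at the multiple of $2\pi$ nearest to $x+T$ costs at most $\pi^2/(2T)$. A global minimizer therefore has $|u-1|\le\pi/T$, which proves the first claim.

The only nonlinear equation in (3.1) is $\lambda_N=\alpha\sin s_N$. A Newton step thus reduces to a scalar Newton step for the last node $\sigma=s_N$ in the equation

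$$\Phi(\sigma):=\sigma+T\alpha\sin\sigma-T=x.$$

The transition does not change $\sigma$, and the closed loop is

$$x_{k+1}=x_k+\frac hT(\sigma_k-x_k). \tag{7.1}$$

Put $\bar\sigma:=\arcsin(1/\alpha)$. On $[0,\bar\sigma]$ the function $\Phi$ is increasing and concave, and $\Phi(\bar\sigma)=\bar\sigma$. We claim that

$$0\le\sigma_k\le\bar\sigma,\qquad\Phi(\sigma_k)\le x_k\le\sigma_k.$$

This holds for $k=0$, where $\sigma_0=0$. If it holds for $k$, then (7.1) gives $x_k\le x_{k+1}\le\sigma_k$. The equation $\Phi(\sigma)=x_{k+1}$ thus has a root in $[\sigma_k,\bar\sigma]$. By concavity, Newton steps from $\sigma_k$ increase without passing this root, which proves the claim for $k+1$.

The sequence $x_k$ is increasing and bounded. Hence $u\to0$ and $L\to1/2$. ∎

Since $\sigma_k$ stays in a bounded interval, (7.1) gives $u_k=(1-h/T)^k+O(1/T)$. This is the slowdown law, and here it persists until the rotor has almost stopped.

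The order $T^{-2}$ of the loss of global optimization is attained in this example. A global minimizer ends within $O(T^{-1/2})$ of a multiple of $2\pi$, so for $h\le1$ and large $T$ we have $|u-1|\ge c/T$ on a fixed fraction of the samples.

The reduced objective $(\sigma-x-T)^2/(2T)+\alpha(1-\cos\sigma)$ is the energy in Prandtl's model of dry friction [13], in which a point is dragged over a periodic potential by a spring. The horizon plays the part of the spring. Lengthening it makes the spring softer, but does not lower the force that is needed to pull the point out of its well.

## 8. Conclusions

For autonomous problems with an optimal periodic orbit that satisfy (A1)–(A4), accurate tracking of local solutions does not reproduce exact optimal feedback control on long moving horizons. With fast sampling, the period of the closed loop grows like $e^{t/T}$ during a time proportional to $T$. The average loss over this time is bounded away from zero, independently of the horizon and of the number of Newton steps. For longer times we have proven an alternative in general, and a permanent loss in an example.

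The cause lies in the transition between the problems. Shrinking the horizon, splicing a loop into the prediction about once per period, and tuning its length by the Hamiltonian make one Newton step per sample sufficient. Up to the discretization error, the average loss is then exponentially small in the horizon.

Inequality constraints, disturbances, Hessian approximations, and sampling times larger than $cT^{-4}$ are not covered by our general theorems on real-time iterations.
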